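# THE LIMIT LAWS OF WEIGHTED KOLMOGOROV–SMIRNOV STATISTICS

Claude

*Autonomous unpublished manuscript*

We find all nondegenerate limit laws, under arbitrary centering and norming, of the supremum of the absolute uniform empirical process divided by a fixed weight. The weight is assumed monotone on each half of the unit interval and to have balanced tails, as every symmetric weight does. Besides the known Brownian bridge and Poisson functionals, the limits are exactly the laws whose negative logarithm is completely monotone above the left endpoint. These include the Gumbel, Fréchet, exponential and Pareto laws, and each of them arises from a weight that is regularly varying of index 1/2. For the same class of weights we give an integral test that is necessary and sufficient for Gaussian approximation in Kolmogorov distance. When the test fails, a limit law exists only if the weight is regularly varying.

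*Key words and phrases.* Weighted empirical process, weighted approximation, Eicker–Jaeschke theorem, complete monotonicity, regular variation.

## 0. Introduction.

Let $U_1,U_2,\dots$ be independent uniform $(0,1)$ random variables, let $G_n$ be the empirical distribution function of the first $n$, and put $\alpha_n(s)=n^{1/2}(G_n(s)-s)$. For a positive weight $w$ on $(0,1)$ define

$$T_n=\sup_{0<s<1}|\alpha_n(s)|/w(s).$$

M. Csörgő, S. Csörgő, Horváth and Mason (1986), cited below as CsCsHM, considered weights monotone near the endpoints. Going beyond Chibisov (1964) and O'Reilly (1974), they proved that $T_n$ itself has a nondegenerate limit if and only if $w$ is an Erdős–Feller–Kolmogorov–Petrovski (EFKP) function. This means that $\sup|B|/w<\infty$ a.s. for a Brownian bridge $B$, and in that case

$$T_n\to_{\mathcal D}\sup_{0<s<1}|B(s)|/w(s).\tag{0.1}$$

The same paper derives from its weighted approximation the theorem of Eicker (1979) and Jaeschke (1979), which rests on Darling and Erdős (1956). For $w(s)=(s(1-s))^{1/2}$, the centered and normed $T_n$ has the Gumbel limit $\exp(-e^{-x})$.

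A third kind of limit was found by Mason (1983) for $w(s)=(s(1-s))^\nu$, $\frac12<\nu\le1$. It is the case $p=1$ of

$$Z_{\nu,p}=\max\Big\{\sup_{t>0}\frac{|N_0(t)-t|}{t^\nu},\ p\sup_{t>0}\frac{|N_1(t)-t|}{t^\nu}\Big\},\tag{0.2}$$

where $N_0,N_1$ are independent standard Poisson processes. For extensions see M. Csörgő and Mason (1985) and M. Csörgő and Horváth (1993), and for statistical uses see Stepanova and Pavlenko (2014).

We ask what becomes of the characterization in CsCsHM once centering and norming are allowed. For which nondegenerate $F$ are there a fixed weight $w$ and constants $a_n>0$, $b_n$ such that

$$P\{a_n(T_n-b_n)\le x\}\to F(x)\quad\text{at all continuity points of }F\,?\tag{0.3}$$

We answer this for the class $\mathcal W$ of positive weights satisfying the following conditions.

(W.1) $w$ is nondecreasing on $(0,\frac12]$ and nonincreasing on $[\frac12,1)$.

(W.2) $\inf_{0<s<1}w(s)/(s(1-s))>0$.

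(W.3) $w(s)/w(1-s)\to p\in[0,1]$ as $s\downarrow0$.

Without (W.2), $T_n=\infty$ a.s. Condition (W.3) covers symmetric weights and one-tailed weights. Continuity is not assumed.

The three known kinds of limit turn out to be far from all. Let $\mathcal C$ be the class of distribution functions of the form

$$F(x)=\exp\Big(-\int_0^\infty e^{-\lambda x}\mu(d\lambda)\Big)\ \ (x>x_0),\qquad F(x)=0\ \ (x<x_0),\tag{0.4}$$

where $-\infty\le x_0<\infty$, $\mu$ is a nonzero measure on $(0,\infty)$, and the integral is finite for $x>x_0$. We prove that *the limits in* (0.3), *for* $w\in\mathcal W$, *are exactly the laws of the types* (0.1), (0.2) *and* (0.4). The Gumbel law corresponds to a point mass $\mu$. To our knowledge it is the only limit previously obtained for weights that are neither EFKP nor of Poisson type. The class $\mathcal C$ is a proper part of Mejzler's class of limits for maxima of independent, nonidentically distributed variables [see Galambos (1978)].

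The cases are separated by a self-normalized form of the Chibisov–O'Reilly integral. With $f(s)=w(s)/s^{1/2}$, the condition is

$$J(r,c):=\int_r^{1/2}\exp\Big(-c\,\frac{f^2(s)}{f^2(r)}\Big)\frac{ds}{s}\to\infty\quad\text{as }r\downarrow0,\text{ for every }c>0.\tag{J}$$

Section 1 shows that (J) is equivalent to Gaussian approximation of $T_n$. Section 2 identifies the limits under (J). Section 3 shows that, when (J) fails, convergence forces regular variation of $w$. Section 4 assembles the classification and, for smooth symmetric weights of index $\frac12$, describes the domains of attraction. Three Gaussian estimates are proved in the Appendix.

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $W$ for a Wiener process. Constants $c,C$ may change from line to line and may depend on $w$. By (W.1) and (W.3),

$$w(1-s)\ge c\,w(s),\qquad0<s\le\tfrac12,\tag{0.5}$$

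so upper bounds near zero carry over to one. Put $\sigma(s)=(s(1-s))^{1/2}$ and

$$M(r)=\sup_{r\le s\le1-r}|B(s)|/w(s),\qquad m(r)=EM(r),\qquad\rho(r)=f(r)m(r).$$

Thus $w$ is EFKP if and only if $m(0+)<\infty$, and then $f(0+)=\infty$ (CsCsHM, Proposition 3.1 and Theorem 3.3). In the variable $t=\log((1-s)/s)$ set

$$V(t)=B(s)/\sigma(s),\qquad q(t)=w(s)/\sigma(s).$$

Then $V$ is the stationary Ornstein–Uhlenbeck process with covariance $e^{-|t|/2}$. With $\ell_n=\log(n-1)$ we write

$$M_n=M(1/n)=\sup_{|t|\le\ell_n}|V(t)|/q(t),\qquad m_n=EM_n,\qquad q_n^*=\inf_{|t|\le\ell_n}q(t).$$

## 1. Gaussian approximation for a general weight.

We first decide when $T_n$ can be replaced by $M_n$, whether or not there is a limit law.

**THEOREM 1.1.** *For $w\in\mathcal W$ the following are equivalent:*

(a) *condition* (J);

(b) $\rho(r)\to\infty$ *as* $r\downarrow0$;

(c) $\sup_y|P\{T_n\le y\}-P\{M_n\le y\}|\to0$.

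EFKP weights satisfy (b). Weights regularly varying at zero with index $\frac12$ satisfy (a), since $\liminf J(r,c)\ge e^{-c}\log A$ for every $A>1$.

We shall need three known facts.

**FACT 1** (CsCsHM, Corollary 2.1). *On a suitable probability space there are Brownian bridges $B_n$ with*

$$\sup_{1/n\le s\le1-1/n}(n\sigma^2(s))^{1/8}|\alpha_n(s)-B_n(s)|/\sigma(s)=O_P(1).$$

**FACT 2** (Daniels, 1945; Pyke, 1959). *For $y\ge1$,*

$$P\Big\{\sup_sG_n(s)/s>y\Big\}=P\Big\{\sup_tN_0(t)/t>y\Big\}=1/y.$$

**FACT 3** [see Ledoux and Talagrand (1991)]. *If $S=\sup|X(t)|<\infty$ for a separable centered Gaussian process $X$ of maximal variance $v$, then $v\le\frac\pi2(ES)^2$ and $P\{|S-ES|>x\}\le2e^{-x^2/(2v)}$.*

The following two propositions are proved in the Appendix.

**PROPOSITION 1.1.** *Let $S$ be as in Fact 3, with $v=1$ and $ES\le\kappa$. On $[4\kappa,\infty)$ its law has a density $D$, and*

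$$P\{S>x\}\le\bar\Phi(x-2\kappa),\qquad D(x)\le2\varphi(x-2\kappa),\qquad\Big|\frac{D(x)}{P\{S>x\}}-x\Big|\le C(\kappa).\tag{1.1}$$

*In particular, uniformly over all such $S$,*

$$\sup_{u\ge0}\Big|\frac{P\{S>x+u\}}{P\{S>x\}}-e^{-xu}\Big|\to0,\qquad x\to\infty.\tag{1.2}$$

*If $P\{S\le x\}>0$ for all $x>0$, then $S$ has a continuous distribution function.*

**PROPOSITION 1.2.** *For each $n$ take finitely many compact intervals at mutual distances at least one. Let the event $A_{nj}$ be determined by $V$ on the $j$th interval. If $\max_jP(A_{nj})\to0$, then*

$$P\Big(\bigcap_jA_{nj}^c\Big)-\exp\Big(-\sum_jP(A_{nj})\Big)\to0.$$

**PROOF THAT (a) AND (b) ARE EQUIVALENT.** For those $j\ge0$ with $s_j:=2^jr\le\frac12$, put $h_j=f(s_j)/f(r)$, and let $\Sigma(r,c)=\sum_je^{-ch_j^2}$. Monotonicity of $w$ gives

$$(\log2)(\Sigma(r,2c)-1)\le J(r,c)\le\Sigma(r,c/2).$$

It therefore suffices to show that, along any sequence $r\to0$, $\rho(r)$ is bounded if and only if $\Sigma(r,c)$ is bounded for some $c$.

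Suppose $\Sigma(r,c)$ is bounded. We have $h_0=1$ and $h_i\le2^{(j-i)/2}h_j$ for $i\le j$. So $h_j<2^{-l/2}$ forces $j>l$ and $\Sigma(r,c)\ge le^{-c}$. Hence the $h_j$ stay away from zero. Since $P\{\sup_{s\le a}|B(s)|>x\}\le2e^{-x^2/(4a)}$ for $a\le\frac12$,

$$P\Big\{f(r)\sup_{r\le s\le1/2}|B(s)|/w(s)>y\Big\}\le2\sum_je^{-y^2h_j^2/8}.$$

For large $y$ the right side is at most $Ce^{-y^2/C}$. By (0.5), $\rho(r)$ is bounded.

Conversely, let $\rho(r)\le K$. With probability at least $\frac12$ we have $|B(s_j)|\le2Kh_js_j^{1/2}$ for all $j$. On this event the increment of $B(s)/(1-s)$ over $[s_{j-1},s_j]$ is at most $8Kh_js_j^{1/2}$ in modulus. These increments are independent normal variables with variances at least $s_j/2$. Thus $\sum_{j\ge1}2\bar\Phi(12Kh_j)\le\log2$, and so

$$\rho(r)\le K\quad\text{implies}\quad\Sigma(r,144K^2)\le C.\tag{1.3}$$

This proves the equivalence. ∎

Since $E\sup_{s\le r}|B(s)|\le Cr^{1/2}$, every $w\in\mathcal W$ satisfies

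$$m(\theta r)\le m(r)+C/f(\theta r),\qquad\tfrac12\le\theta\le1.\tag{1.4}$$

**LEMMA 1.1.** *Assume* (b). *The supremum of $|\alpha_n|/w$ outside $[1/n,1-1/n]$ is $o_P(m_n)$. If, in addition, $w$ is not EFKP, then*

$$m_nq_n^*\to\infty\quad\text{and}\quad M_n/m_n\to_P1.\tag{1.5}$$

**PROOF.** By (1.4) and (b), $m(r/2)/m(r)\to1$. Hence, for large $n$, $m(s)\le2(ns)^{-1/2}m_n$ for all $s\le1/n$. Uniformly in these $s$,

$$n^{1/2}s/w(s)=(ns)^{1/2}m(s)/\rho(s)=o(m_n).$$

As $|\alpha_n(s)|\le n^{1/2}s\sup_uG_n(u)/u$, the first claim follows from Fact 2 and (0.5).

For $1/n\le s\le\frac12$ we have $m_nf(s)\ge\rho(s)$, which is large when $s$ is small. Away from zero, $f$ is bounded below and $m_n\to\infty$. This gives $m_nq_n^*\to\infty$, and Fact 3 gives the rest. ∎

**PROOF THAT (b) IMPLIES (c).** Work on the space of Fact 1, with $V$ and $M_n$ formed from $B_n$. For the nonempty intervals $I_j=[j,j+1]\cap[-\ell_n,\ell_n]$ put

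$$q_j=\inf_{I_j}q,\qquad S_j=q_j\sup_{I_j}|V|/q.\tag{1.6}$$

Proposition 1.1 applies to every $S_j$ with an absolute $\kappa$. Define $S_j'$ in the same way from $\alpha_n/\sigma$, and let $\varepsilon_j=\sup_{t\in I_j}e^{-(\log n-|t|)/8}$. Then $\varepsilon_j\le1$ and $\sum_j\varepsilon_j\le C$.

Given $\eta>0$, Fact 1 provides $K$ such that, for large $n$, with probability at least $1-\eta$ we have $|S_j'-S_j|\le K\varepsilon_j$ for all $j$. Let $y_n\ge\delta m_n$ for a fixed $\delta>0$. By Lemma 1.1,

$$|P\{T_n\le y_n\}-P\{M_n\le y_n\}|\le\eta+o(1)+\sum_jP\{|S_j-y_nq_j|\le K\varepsilon_j\}.\tag{1.7}$$

By (1.1), the terms with $y_nq_j\ge x$, where $x\ge K+4\kappa$, sum to at most $CK\varphi(x-K-2\kappa)$.

If $w$ is not EFKP, then $\min_jy_nq_j\to\infty$ by (1.5), so the whole sum tends to zero.

If $w$ is EFKP, then $q(t)\to\infty$ as $|t|\to\infty$. The terms with $|j|>R$ then have a small sum when $R$ is large. Each remaining term tends to zero, because $\varepsilon_j\to0$ and $S_j$ has a fixed continuous distribution.

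Thus (c) holds uniformly in $y\ge\delta m_n$. Finally, $\limsup_nP\{M_n\le\delta m_n\}\to0$ as $\delta\downarrow0$. This follows from (1.5) in the first case and from $M_n\ge|B(\frac12)|/w(\frac12)$ in the second. Monotonicity in $y$ completes the proof. ∎

**PROOF THAT (c) IMPLIES (b).** Let $\rho(r)$ be bounded along a sequence $r\to0$, and put $n=[1/r]$. Then $M_n\le M(r)$, so Fact 3 gives $P\{f(r)M_n>y\}\le Ce^{-y^2/C}$. On the other hand,

$$f(r)T_n\ge|\alpha_n(r)|/r^{1/2}\to_{\mathcal D}|N_0(1)-1|.$$

For a large fixed $y$ the Poisson tail exceeds $Ce^{-y^2/C}$, so (c) fails. ∎

## 2. The limit laws under condition (J).

A stretch on which $q$ is near $\lambda^{1/2}$ contributes to $M_n^2/2$ an exponential tail of rate $\lambda$. We show that these contributions add, and that they can be mixed in any proportions.

**THEOREM 2.1.** *Let $w\in\mathcal W$ satisfy* (J) *and not be EFKP. If* (0.3) *holds with $F$ nondegenerate, then $F\in\mathcal C$.*

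**PROOF.** By Theorem 1.1 we may replace $T_n$ by $M_n$. Let $x_0=\inf\{x:F(x)>0\}$, fix a continuity point $x_1>x_0$, and put $y_n=b_n+x_1/a_n$. Since $F(x_1)>0$, (1.5) gives $y_n\ge m_n/2$ for large $n$. Hence $y_nq_n^*\to\infty$.

With the notation (1.6), let $P_j=P\{S_j>y_nq_j\}$. By (1.1), $\max_jP_j\to0$. Proposition 1.2, applied separately to even and odd $j$, shows that $\sum_jP_j\le K$ for some constant $K$.

Fix an integer $L\ge2$. Some residue class of indices modulo $L$ carries at most $K/L$ of this sum. Delete the corresponding $I_j$. The others merge into intervals $I_i'$ of length less than $L$, at mutual distances at least one. For $u\ge0$ put

$$Q_i(u)=P\Big\{\sup_{I_i'}|V|/q>y_n+u/a_n\Big\},\qquad\lambda_i=\frac{y_n}{a_n}\Big(\inf_{I_i'}q\Big)^2.$$

Then $\sum_iQ_i(0)\le K$. By (1.2), with $\kappa$ depending only on $L$,

$$Q_i(u)=Q_i(0)\big(e^{-\lambda_iu}+o(1)\big)$$

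uniformly in $i$ and $u\ge0$. Proposition 1.2 now yields, for each $u\ge0$,

$$\limsup_n\Big|P\{M_n\le y_n+u/a_n\}-\exp\Big(-\sum_iQ_i(0)e^{-\lambda_iu}\Big)\Big|\le K/L.$$

Let $L=L_n\to\infty$ slowly. For a dense set of $u>0$, $-\log F(x_1+u)$ is then the limit of the Laplace transforms of measures of mass at most $K$. Taking a vague limit $\mu_1$ on $[0,\infty)$, we get

$$-\log F(x_1+u)=\int e^{-\lambda u}\mu_1(d\lambda),\qquad u>0.$$

There is no mass at zero, since $F(\infty)=1$. By uniqueness of Laplace transforms, $\mu(d\lambda)=e^{\lambda x_1}\mu_1(d\lambda)$ does not depend on $x_1$. Letting $x_1\downarrow x_0$ gives (0.4), and $\mu\ne0$ because $F$ is nondegenerate. ∎

**THEOREM 2.2.** *For every $F\in\mathcal C$ there are a symmetric, locally Lipschitz $w\in\mathcal W$ and constants $b_n\to\infty$ such that $sw'(s)/w(s)\to\frac12$ as $s\downarrow0$, off a null set, and* (0.3) *holds with $a_n=b_n$.*

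**PROOF.** Put $\psi=-\log F$. Choose finite sums

$$\psi_k(x)=\sum_lc_{kl}e^{-\lambda_{kl}x},\qquad c_{kl},\lambda_{kl}>0,\quad k\ge4,$$

converging to $\psi$ on $(x_0,\infty)$. To do so, discretize $\mu$ on $[1/k,k]$ and, if $x_0>-\infty$, add the term $e^{-k(x-x_0)}$. By monotonicity the convergence is uniform on $[x,\infty)$ for each $x>x_0$. Set $\psi_3=0$.

We shall build $q$ from wells $\lambda_{kl}^{1/2}e^{|t|/k}$, suitably translated. Let

$$\pi_{kl}(z)=P\Big\{\lambda_{kl}^{-1/2}\sup_t|V(t)|e^{-|t|/k}>(2z)^{1/2}\Big\}.$$

By (1.1), $\pi_{kl}$ is eventually continuous and strictly decreasing, and $(-\log\pi_{kl})'(z)\to\lambda_{kl}$. Hence, for each fixed $K$,

$$\pi_{kl}(z+x)/\pi_{kl}(z)\to e^{-\lambda_{kl}x}\quad\text{as }z\to\infty,\text{ uniformly in }x\ge-K.\tag{2.1}$$

*Step 1: the number of wells.* We shall choose $z_4<z_5<\cdots\to\infty$. As $z$ runs through $(z_k,z_{k+1}]$, list one well of kind $(k,l)$ whenever $c_{kl}/(2\pi_{kl}(z))$ reaches an integer. Number the wells $j=1,2,\dots$ in the order of their listing times $\tau_j$. Write $k_j,\lambda_j,\pi_j$ for their data, and put

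$$\Psi(z,x)=2\sum_{\tau_j\le z}\pi_j(z+x).$$

Let $z=z_k+r\in(z_k,z_{k+1}]$ and $|x|\le k$. The number of wells of kind $(k,l)$ listed by time $z$ is within one of

$$\tfrac12c_{kl}\big(1/\pi_{kl}(z)-1/\pi_{kl}(z_k)\big).$$

Keep $z_4,\dots,z_{k-1}$ fixed and let $z_k\to\infty$. By (2.1), the following hold uniformly in $r$ and $x$:

- the wells of stage $k$ contribute $\psi_k(x)-\psi_k(x+r)+o(1)$ to $\Psi(z,x)$;
- those of stage $k-1$ contribute $\psi_{k-1}(x+r)+o(1)$;
- the finitely many earlier wells contribute $o(1)$.

So we can choose $z_k$ inductively in such a way that

$$|\Psi(z,x)-\psi_k(x)+\psi_k(x+r)-\psi_{k-1}(x+r)|\le1/k,\tag{2.2}$$

$$\sum_{k'\le k}\sum_l\pi_{k'l}(z_k-k)\le1/k.\tag{2.3}$$

For $x>x_0$, (2.2) gives $\Psi(z,x)\to\psi(x)$ as $z\to\infty$. For $x<x_0$ put $x'=(x+x_0)/2$. According as $x+r\le x'$ or not, $\Psi(z,x)+1/k$ is at least $\psi_{k-1}(x')$ or at least $\psi_k(x)-\psi_k(x')$. Both tend to infinity because of the added term. Thus

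$$\Psi(z,x)\to\psi(x),\qquad x\ne x_0.\tag{2.4}$$

In particular there are infinitely many wells, and $k_j\to\infty$.

*Step 2: the weight.* Put $g_j(t)=\lambda_j^{1/2}e^{|t-t_j|/k_j}$, where the centers $t_j$ are still to be chosen. By stationarity we can choose $R_j$, independently of $t_j$, so that

$$P\Big\{\sup_{|t-t_j|>R_j}|V(t)|/g_j(t)>1\Big\}\le2^{-j}.\tag{2.5}$$

Now take $t_j$ increasing so fast that $g_j\ge j$ on $[0,j]$, and the intervals $H_j=[t_j-R_j,t_j+R_j]$ lie in $[2,\infty)$ with gaps at least one. Define

$$q(t)=\min_jg_j(|t|),\qquad w(s)=\sigma(s)q(t)=\frac{q(t)}{2\cosh(t/2)}.$$

Locally the minimum involves finitely many $j$. The function $q$ decreases on $[0,2]$, and $|(\log q)'|\le\frac14<\frac12\tanh1$. Hence $w$ satisfies (W.1).

Each $g_j$ eventually exceeds any given $g_i$ with $k_i>k_j$. Therefore $(\log q)'(t)\to0$, that is, $sw'(s)/w(s)\to\frac12$. So $w\in\mathcal W$ is regularly varying of index $\frac12$ and satisfies (J).

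*Step 3: convergence.* Let $j(n)$ be the last $j$ for which $H_j$ meets $[0,\ell_n]$. Put $z=z(n)=\tau_{j(n)}$ and $y=(2(z+x))^{1/2}$. We have

$$M_n=\sup_j\sup_{|t|\le\ell_n}|V(t)|/g_j(|t|).$$

By (2.5) and dominated convergence,

$$\sum_jP\Big\{\sup_{t\notin H_j}|V(t)|/g_j(t)>y\Big\}\to0.$$

We may therefore restrict the $j$th supremum to $\pm H_j$. The same estimate allows us to replace the probability of exceeding $y$ on $H_j$ by $\pi_j(z+x)$.

Wells with $\tau_j<z$ lie entirely within $[0,\ell_n]$, and those with $\tau_j>z$ do not meet it. At most one well of each kind has $\tau_j=z$, so these are negligible by (2.3). Condition (2.3) also shows that Proposition 1.2 applies. With (2.4) it gives

$$P\{M_n^2/2-z(n)\le x\}=e^{-\Psi(z(n),x)}+o(1)\to F(x),\qquad x\ne x_0.$$

Hence $b_n(M_n-b_n)$ has the limit $F$ for $b_n=(2z(n))^{1/2}$. Theorem 1.1 transfers this to $T_n$. ∎

## 3. The limit laws when condition (J) fails.

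Here the situation is rigid. Sufficiency in the next theorem is essentially known from the work cited after (0.2). The new assertion is necessity.

**THEOREM 3.1.** *Let $w\in\mathcal W$. The following are equivalent.*

(i) *Condition* (J) *fails, and* (0.3) *holds for some $a_n,b_n$ and some nondegenerate $F$.*

(ii) *The weight is regularly varying at zero with an index $\nu\in(\frac12,1]$. If $\nu=1$, then also $\sup_{u\le s}u/w(u)\sim s/w(s)$ as $s\downarrow0$.*

*In this case $n^{1/2}w(1/n)T_n\to_{\mathcal D}Z_{\nu,p}$.*

We first identify the behavior of $w$ along a sequence of scales, and then show that it spreads to all small scales. Put

$$g_r(t)=w(r)/w(rt)\quad(0<t\le1/(2r)),\qquad\chi(r)=\rho(r)+\sup_{t\le1}tg_r(t).$$

By (1.4) and monotonicity,

$$\chi(\theta r)\le2\chi(r)+C,\qquad\tfrac12\le\theta\le1.\tag{3.1}$$

**LEMMA 3.1.** *If* (J) *fails, then $\liminf_{r\downarrow0}\chi(r)<\infty$.*

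**PROOF.** By Theorem 1.1 there is a $K$ with $\rho(r')\le K$ for arbitrarily small $r'$. Using (W.2), choose $r\le r'$ with $r/w(r)\ge\frac12\sup_{s\le r'}s/w(s)$. Then $tg_r(t)\le2$ for $t\le r'/r$, and in particular $f(r)\le2f(r')$. Consequently

$$\rho(r)\le2\rho(r')+Cr^{1/2}E\sup_{r\le s\le1/2}|B(s)|/s\le2K+C.\qquad∎$$

Now let $r_k\to0$ be any sequence with $\chi(r_k)\le K$. In what follows constants may depend on $K$. Considering $E|B(r_kt)|$ for $t\ge1$, we obtain

$$g_{r_k}(t)\le C/t\quad(t\le1),\qquad g_{r_k}(t)\le C/t^{1/2}\quad(t\ge1).\tag{3.2}$$

Put $Y_{k,A}=f(r_k)M(Ar_k)$ for integers $A\ge1$. By Fact 3,

$$P\{Y_{k,A}>x\}\le Ce^{-x^2/C}.\tag{3.3}$$

Pass to a subsequence along which, for all integers $A$ and $1/\varepsilon$,

$$g_{r_k}\to g\ \text{pointwise},\qquad\sup_{t\le\varepsilon}tg_{r_k}(t)\to d_\varepsilon,\qquad Y_{k,A}\to_{\mathcal D}Y_A.$$

By monotonicity, $d_\varepsilon\downarrow d$ as $\varepsilon\downarrow0$ and $Y_A\to_{\mathcal D}Y$ as $A\to\infty$. We call $(g,d,Y)$ a *limit triple*. The function $g$ is nonincreasing, satisfies (3.2), and has $g(1)=1$. By (1.3) and Fatou's lemma, for some $c>0$,

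$$\sum_{j\ge0}\exp\big(-c/(2^jg^2(2^j))\big)<\infty.\tag{3.4}$$

For $\lambda>0$ define

$$Z(\lambda)=\max\Big\{\sup_{t>0}g(t)|N_0(\lambda t)-\lambda t|,\ p\sup_{t>0}g(t)|N_1(\lambda t)-\lambda t|\Big\}.$$

**LEMMA 3.2.** *Fix $\lambda>0$ and let $n_k=[\lambda/r_k]$. The sequence $n_k^{1/2}w(r_k)T_{n_k}$ is tight. Each of its limits in distribution has the form*

$$X(\lambda)=\max\{\lambda d,\ Z(\lambda),\ \lambda^{1/2}Y\}$$

*for some joint distribution of $Z(\lambda)$ and $Y$.*

**PROOF.** Take $A>1/\lambda$. Split the supremum according as $s\wedge(1-s)$ lies in $(0,\varepsilon r_k]$, in $[\varepsilon r_k,Ar_k]$, or in $[Ar_k,\frac12]$.

With probability at least $1-2\lambda\varepsilon$ the first range contains no observation. Its contribution is then $\lambda d_\varepsilon+o(1)$, because $p\le1$.

The points $U_i/r_k$ and $(1-U_i)/r_k$ in $[0,A]$ converge jointly, in total variation, to independent Poisson processes of rate $\lambda$. Almost surely these avoid $\varepsilon$, $A$ and the discontinuities of $g$. Since the $g_{r_k}$ are monotone, (W.3) shows that the second contribution converges in distribution to $Z(\lambda)$ with $t$ restricted to $[\varepsilon,A]$.

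By Fact 1 and (3.2), the third contribution differs from a copy of $(n_kr_k)^{1/2}Y_{k,A}$ by $A^{-1/8}O_P(1)$, uniformly in $A$.

For fixed $A$, Fact 2 and (3.2) show that the first two contributions are tight. Hence the whole sequence is tight and $Z(\lambda)<\infty$ a.s. It remains to let $\varepsilon\to0$ and $A\to\infty$ slowly with $k$. ∎

**LEMMA 3.3.** *Let $H(x)=\operatorname{Leb}\{t:g(t)>x\}+\operatorname{Leb}\{t:pg(t)>x\}$. At each continuity point $x>0$ of $H$,*

$$\lambda^{-1}P\{X(\lambda)>x\}\to H(x),\qquad\lambda\downarrow0.$$

**PROOF.** By (3.3) we may replace $X(\lambda)$ by $Z(\lambda)$. Put $z_j=x/g(2^j)$. By (3.4) there is a $j_0\ge0$ with $z_j\ge8\cdot2^{j/2}$ for $j\ge j_0$. Let $A=2^{j_0}$.

On $(0,A]$ the drift $\lambda tg(t)$ is uniformly $O(\lambda)$. The two processes have at least two points there with probability $O(\lambda^2)$. A single point at a continuity point $t$ of $g$ gives the supremum $g(t)+O(\lambda)$ or $pg(t)+O(\lambda)$. So the supremum over $(0,A]$ exceeds $x$ with probability $\lambda H(x)+o(\lambda)$.

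For $t\in[2^j,2^{j+1}]$, $j\ge j_0$, use the exponential martingale bound

$$P\Big\{\sup_{u\le v}|N_0(u)-u|>z\Big\}\le2(1+z/v)^{-z/2}$$

with $v=\lambda2^{j+1}$ and $z=z_j$. If $2^j\le1/\lambda$, the bound is at most $2\lambda^2$, and there are $O(\log(1/\lambda))$ such $j$. If $2^j>1/\lambda$, it is at most

$$2e^{-z_j/4}+2\exp\big(-x^2/(8\lambda2^jg^2(2^j))\big).$$

By the choice of $j_0$, (3.2) and (3.4), these terms sum to $o(\lambda)$. ∎

**LEMMA 3.4.** *Assume* (0.3) *with $F$ nondegenerate. Then every limit triple has $g(t)=t^{-\nu}$ and $Y=0$, where $\frac12<\nu\le1$. Both $\nu$ and $d$ are determined by $F$ and $p$. If $\nu<1$ then $d=0$, and if $\nu=1$ then $d\ge1$.*

**PROOF.** The variable $X(\lambda)$ is unbounded, hence nondegenerate. By convergence of types,

$$X(\lambda)=_{\mathcal D}\beta(\lambda)+\gamma(\lambda)\xi,\qquad\gamma(\lambda)>0,\tag{3.5}$$

where $\xi$ has law $F$. By Lemma 3.3, $X(\lambda)\to_P0$ as $\lambda\downarrow0$. So $\beta(\lambda)$ and $\gamma(\lambda)$ tend to zero, and

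$$\lambda^{-1}\big(1-F(x/\gamma(\lambda))\big)\to H(x)\tag{3.6}$$

at continuity points of $H$. The function $H$ is finite, positive on $(0,1)$, and zero at infinity.

Take $\lambda=1/j$ and apply the sequential criterion for regular variation [Feller (1971), VIII.8, Lemma 3]. It says that a limit of the form (3.6), for a monotone function, is a power, and that the function is regularly varying with the same index. Thus $H(x)=cx^{-1/\nu}$ and $1-F$ has index $-1/\nu$, for some $\nu>0$.

Let $H_0(x)=\operatorname{Leb}\{g>x\}$. If $p=0$ or $p=1$, then $H_0$ is a multiple of $H$. Otherwise $\Delta(x)=H_0(x)-H(x)/(1+p^{1/\nu})$ satisfies $\Delta(x)=-\Delta(x/p)$ and $\Delta(\infty)=0$, so $\Delta=0$. Since $g(1)=1$, in all cases $g(t)=t^{-\nu}$. Now (3.2) gives $\nu\le1$, and (3.4) gives $\nu>\frac12$.

It follows that $Z(\lambda)=_{\mathcal D}\lambda^\nu Z_{\nu,p}$, and so $\lambda^{-1/2}X(\lambda)\to_{\mathcal D}Y$ as $\lambda\downarrow0$. By (3.6), $\gamma(\lambda)=\lambda^{\nu+o(1)}=o(\lambda^{1/2})$. Hence (3.5) shows that $Y$ is a constant.

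By (3.5), the largest atom of $X(\lambda)$ has a mass that is less than one and independent of $\lambda$. If $Y>0$, we would have $P\{X(\lambda)=\lambda^{1/2}Y\}\to1$ as $\lambda\downarrow0$. So $Y=0$. Likewise, $\nu<1$ and $d>0$ would give $P\{X(\lambda)=\lambda d\}\to1$ as $\lambda\to\infty$.

Finally let $\nu=1$. Then $tg(t)=1$, so $d\ge1$. Fact 2 gives

$$P\{Z_{1,p}\le x\}=\frac{x^2}{(x+1)(x+p)},\qquad x\ge1.$$

Thus $X(1)=\max\{d,Z_{1,p}\}$ has exactly one atom, and its mass is strictly increasing in $d$. This mass is that of the atom of $F$, so it determines $d$. ∎

**PROOF OF THEOREM 3.1.** Assume (i), and consider any sequence $r_k\to0$ with $\chi(r_k)$ bounded. Every subsequence has a further subsequence with the limit triple of Lemma 3.4. Along it,

$$\sup_{t\le1}tg_{r_k}(t)\to\max(1,d).\tag{3.7}$$

Splitting $M(r_k)$ at $Ar_k$ and using (3.3), we also get

$$\limsup_k\rho(r_k)\le EY_A+CE\sup_{t\ge1}|W(t)|/t^\nu,$$

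where $C$ depends only on $w$, and $EY_A\to0$. So there is a constant $K_0$, *the same for all such sequences*, with $\limsup_k\chi(r_k)\le K_0$.

Let $C$ now be the constant in (3.1). By the last statement there is an $r_0$ such that, for $r<r_0$,

$$\chi(r)\le2(K_0+1)+C\quad\text{implies}\quad\chi(r)\le K_0+1.$$

The set $\{r<r_0:\chi(r)\le K_0+1\}$ is nonempty by Lemma 3.1. By (3.1) it contains $[r/2,r]$ whenever it contains $r$. Hence $\chi$ is bounded near zero, and Lemma 3.4 applies to every sequence $r_k\to0$.

Therefore $g_r(t)\to t^{-\nu}$ as $r\downarrow0$, which is the asserted regular variation. If $\nu=1$, (3.7) gives

$$\frac{\sup_{u\le r}u/w(u)}{r/w(r)}\to d.$$

Choosing $r$ at which $u/w(u)$ nearly attains its supremum over $(0,r']$, with $r'\to0$, shows that $d=1$. This proves (ii).

Conversely assume (ii), and fix $\frac12<\nu'<\nu$. Potter's bounds [Bingham, Goldie and Teugels (1987), Theorem 1.5.6] give $g_r(t)\le Ct^{-\nu'}$ for $1\le t\le1/(2r)$. Hence

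$$f(r)m(Ar)\le CE\sup_{t\ge A}|W(t)|/t^{\nu'}.$$

So $\rho$ is bounded, (J) fails, and $Y=0$ in every limit triple. Also $\chi$ is bounded, with $d=0$ if $\nu<1$, again by Potter's bounds, and $d=1$ if $\nu=1$. Since $Z_{1,p}\ge1$, Lemma 3.2 with $\lambda=1$ and $r_k=1/k$ gives the stated limit. ∎

## 4. Applications

### 4.1. The classification.

The preceding sections combine into the result announced in the Introduction.

**THEOREM 4.1.1.** *Let $w\in\mathcal W$, and assume* (0.3) *with $F$ nondegenerate. Then exactly one of the following holds.*

(I) *The weight is EFKP, and $F$ is of the type of $\sup|B|/w$.*

(II) *The weight satisfies* (ii) *of Theorem 3.1, and $F$ is of the type of $Z_{\nu,p}$.*

(III) *The weight satisfies* (J) *but is not EFKP, and $F\in\mathcal C$.*

*The conditions on $w$ in* (I) *and* (II) *are sufficient for convergence. Every $F\in\mathcal C$ occurs in* (III), *for a symmetric weight that is regularly varying of index $\frac12$.*

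**PROOF.** If (J) fails, use Theorem 3.1. If $w$ is EFKP, use (0.1). Otherwise use Theorem 2.1. The last assertion is Theorem 2.2, whose weights are not EFKP because $M_n\to_P\infty$. ∎

**COROLLARY 4.1.1.** *For $w\in\mathcal W$, all Fréchet, exponential and Pareto laws occur as limits in* (0.3). *The normal law does not occur, and neither does any nondegenerate law that is bounded above.*

**PROOF.** For $a>0$, the functions

$$x^{-a}\ \ (x>0),\qquad\sum_{k\ge1}\frac{e^{-kx}}k\ \ (x>0),\qquad\sum_{k\ge1}\frac{x^{-ka}}k\ \ (x>1)$$

are Laplace transforms of measures on $(0,\infty)$. This gives the first claim. The laws in (I) and (II) are bounded below and unbounded above. Those in $\mathcal C$ satisfy $1-F(x)\ge ce^{-Cx}$ for large $x$. ∎

### 4.2. The EFKP integral as an approximate distribution.

For smooth weights, the integral $\hat E$ in Remark 4.2.1 of CsCsHM remains informative when it diverges. Its truncation determines the law of $T_n$. Put

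$$\Lambda_n(y)=\frac y{(2\pi)^{1/2}}\int_{1/n}^{1-1/n}\frac{w(s)}{\sigma^3(s)}\exp\Big(-\frac{y^2w^2(s)}{2\sigma^2(s)}\Big)ds=\int_{-\ell_n}^{\ell_n}yq(t)\,\varphi(yq(t))\,dt$$

for $y\ge1/q_n^*$, and $\Lambda_n(y)=\infty$ for smaller $y$.

**THEOREM 4.2.1.** *Let $w\in\mathcal W$ be symmetric, locally Lipschitz and not EFKP. Suppose that $sw'(s)/w(s)\to\frac12$ as $s\downarrow0$, off a null set. Then*

$$\sup_y\big|P\{T_n\le y\}-e^{-\Lambda_n(y)}\big|\to0.$$

*In particular,* (0.3) *holds if and only if $\Lambda_n(b_n+x/a_n)\to-\log F(x)$ at the continuity points of $F$.*

The local estimate needed here is of a classical kind; compare Cuzick (1981) and Hüsler (1990). The Appendix gives a short proof by the sojourn method of Berman (1982).

**PROPOSITION 4.2.1.** *Let $h_k$ be positive Lipschitz functions on intervals with lengths in $[1,L]$. Suppose that $\inf h_k\to\infty$ and $\operatorname{ess\,sup}|h_k'/h_k|\to0$. Then the probability that $|V|\ge h_k$ somewhere on the $k$th interval is asymptotic to $\int h_k\varphi(h_k)\,dt$ over that interval.*

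**PROOF OF THEOREM 4.2.1.** By Theorem 1.1 we may work with $M_n$. Both functions of $y$ are nondecreasing, and $P\{M_n\le m_n/2\}\to0$. It therefore suffices to consider sequences $y_n\ge m_n/2$. For these, $y_nq_n^*\to\infty$.

Discard the two end intervals $I_j$ and those with $|j|\le R_n$, where $R_n\to\infty$ slowly. By (1.1), this changes the probability and the integral by $o(1)$. Proposition 4.2.1 applies uniformly to $h=y_nq$ on what remains.

If $\Lambda_n(y_n)\to\infty$ along a subsequence, apply Proposition 1.2 to the even or the odd intervals. This gives $P\{M_n\le y_n\}\to0$.

If $\Lambda_n(y_n)\le K$, delete a residue class modulo $L$ that carries at most $K/L$ of the integral. Apply Propositions 4.2.1 and 1.2 to the merged intervals. The error is at most $2K/L+o(1)$, and $L$ is arbitrary. ∎

**REMARK 4.2.1.** The weights of Theorem 2.2 satisfy these hypotheses. For $w=\sigma$ we have $\Lambda_n(y)=2\ell_ny\varphi(y)$ when $y\ge1$, which returns the Eicker–Jaeschke constants. For nonsmooth weights in case (III) we have determined the possible limits, but we give no explicit criterion for convergence.

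### 4.3. The quantile process.

By Theorem 2.1 of CsCsHM, Fact 1 also holds for the uniform quantile process $u_n$. The proof that (b) implies (c) therefore applies to $\sup_{1/n\le s\le1-1/n}|u_n(s)|/w(s)$, with no outer range to estimate. Consequently Theorems 2.1, 2.2 and 4.2.1 hold for this statistic as well.

## APPENDIX

**PROOF OF PROPOSITION 1.1.** By the inequality of Ehrhard (1983), the function $\theta(x)=\Phi^{-1}(P\{S\le x\})$ is concave where it is finite. This gives the continuity assertion, since $P\{S=0\}=0$.

Comparison with single coordinates gives $\theta(x)\le x$. Markov's inequality gives $\theta(2\kappa)\ge0$, and Fact 3 gives $\theta(x)/x\to1$. By concavity, for $x>2\kappa$,

$$1\le\theta'(x)\le\frac x{x-2\kappa},\qquad x-2\kappa\le\theta(x)\le x,$$

where $\theta'$ is the right derivative. Now $P\{S>x\}=\bar\Phi(\theta(x))$ and $D=\theta'\varphi(\theta)$. Together with $u\le\varphi(u)/\bar\Phi(u)\le u+1$ for $u\ge0$, this yields (1.1).

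Integrating the last inequality in (1.1), we find that the ratio in (1.2) equals $\exp(-xu-u^2/2+O(u))$. Considering $u\le x^{-1/2}$ and $u>x^{-1/2}$ separately proves (1.2). ∎

**PROOF OF PROPOSITION 1.2.** Drop $n$ and number the intervals from left to right. Put $P_j=P(A_j)$ and $D_j=\bigcap_{i\le j}A_i^c$. Since $1_{D_{j-1}}=1-\sum_{i<j}1_{D_{i-1}\cap A_i}$, induction gives

$$\Big|P\Big(\bigcap_jA_j^c\Big)-\prod_j(1-P_j)\Big|\le\sum_{i<j}\big|\operatorname{Cov}(1_{D_{i-1}\cap A_i},1_{A_j})\big|.$$

Let $\Pi_u$ be the transition semigroup of $V$ on $L^2(\Phi)$. By the Markov property, a covariance on the right equals $\langle\xi-E\xi,\Pi_u(\eta-E\eta)\rangle$. Here $u\ge j-i$ is the distance between the two intervals, and $\xi,\eta$ are the conditional probabilities of the two events given $V$ at the facing endpoints.

Write $\Pi_u=\Pi_{1/2}\Pi_{u-1}\Pi_{1/2}$. On centered functions $\Pi_{u-1}$ has norm $e^{-(u-1)/2}$. With $b=1+e^{-1/2}<2$, the hypercontractive inequality of Nelson (1973) gives

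$$\|\Pi_{1/2}\xi\|_2\le\|\xi\|_b\le P_i^{1/b},$$

and similarly for $\eta$. The double sum is therefore at most

$$\sum_{i<j}e^{-(j-i-1)/2}(P_iP_j)^{1/b}\le C\sum_jP_j^{2/b}.$$

This proves the claim when $\sum_jP_j$ is bounded. If the sum tends to infinity along a subsequence, apply the bounded case to subfamilies with sums in $[K,K+1]$, and let $K\to\infty$. ∎

**PROOF OF PROPOSITION 4.2.1.** Drop $k$ and call the interval $[a,b]$. Extend $h$ to the right by the constant $h(b)$, and put $Q=\int_a^bh\varphi(h)\,dt$.

For each fixed $K$, the ratio of any two values of $h\varphi(h)$ on $[a,a+K/h^2(a)]$ tends to one. Hence $\bar\Phi(h(a))=o(Q)$, and likewise $\bar\Phi(h(b))=o(Q)$. So, for fixed $K\ge0$, the weighted sojourn time

$$\Theta_K=\int_a^{b+K/h^2(b)}h^2(t)\,1\{|V(t)|\ge h(t)\}\,dt$$

satisfies $E\Theta_K\sim2Q$.

Condition on $|V(t_0)|=h(t_0)+x/h(t_0)$, where $t_0\in[a,b]$ and $x\ge0$. Let $t=t_0+v/h^2(t_0)\le b+1$. The normal transition law shows that the conditional probability of $|V(t)|\ge h(t)$ is at most $2\bar\Phi(cv^{1/2})$ whenever $v\ge x/c$, with $c=c(L)>0$. For $x=0$ this probability converges to $\bar\Phi(v^{1/2}/2)$, uniformly in $t_0$. Also $h(t)/h(t_0)\to1$ uniformly, and

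$$\int_0^\infty\bar\Phi(v^{1/2}/2)\,dv=2.$$

Let $\tau$ be the first $t\ge a$ with $|V(t)|\ge h(t)$. Given $\tau=a$, the overshoot $x$ has mean at most one. So the event $\{\tau=a\}$ has probability $o(Q)$ and contributes $o(Q)$ to $E\Theta_0$. The strong Markov property at $\tau$ now gives

$$E\Theta_0\le(2+o(1))P\{a<\tau\le b\}+o(Q),$$

$$E\Theta_K\ge\Big(\int_0^K\bar\Phi(v^{1/2}/2)\,dv-o(1)\Big)P\{a<\tau\le b\}.$$

Letting $K\to\infty$ after $k\to\infty$, we obtain $P\{\tau\le b\}\sim Q$. ∎

**CONJECTURE.** Sections 1 and 2 use (W.3) only through (0.5), while Section 3 uses the limit itself. We conjecture that this limit is automatic there: under (W.1) and (W.2) alone, if (0.3) holds with $F$ nondegenerate and Theorem 1.1(c) fails, then $w(s)/w(1-s)$ converges in $[0,\infty]$. We have not proved this.
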